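# The cost of imitating an order statistic in a simulation model

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $X$ be an $\mathbb R^d$-valued random variable with known density, let $m$ be an expensive function and fix $\alpha\in(0,1)$. We ask how many evaluations of $m$ are needed to generate a random variable whose law is, for every measurable $m$, within total variation distance $\varepsilon$ of the law of the empirical $\alpha$-quantile of $N$ independent copies of $m(X)$. For $\varepsilon=0$, all $N$ evaluations are necessary whenever $m(X)$ has no atoms. Now let $\varepsilon\to0$ with $\log(1/\varepsilon)=o(N)$. If $m$ is $(p,C)$-smooth with $p>d/2$, $X$ has light tails and $m(X)$ has a density that is continuous and positive at the quantile, then the least expected number of evaluations is asymptotic to $\sqrt{N\log(1/\varepsilon)/(2\alpha(1-\alpha))}$. These assumptions affect only the cost and are not needed for correctness. For bounded inputs and under a margin condition we also determine, for every $p>0$, the order of the cost in the worst case over $m$ and the input density.

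**Keywords** Order statistics · Importance sampling · Surrogate models · Bernoulli factory · Lower bounds

## 1 Introduction

Consider a simulation model $Y=m(X)$, where the input $X$ has a known density $f$ on $\mathbb R^d$ and each evaluation of the measurable function $m:\mathbb R^d\to\mathbb R$ is expensive. Write
$$G(y)=\mathbf P\{m(X)\le y\},\qquad q_u=\inf\{y:G(y)\ge u\}.$$
Fix $\alpha\in(0,1)$ and put $k=\lceil N\alpha\rceil$. The simplest estimate of $q_\alpha$ is the order statistic $Y_{k:N}$ of $N$ independent runs. Its error is typically of order $N^{-1/2}$. It is also distribution-free: whatever $m$ is, $Y_{k:N}$ has the law of $q_{U_{k:N}}$, where $U_{k:N}$ is a uniform order statistic. The tolerance limits of Wilks (1941) rest on this fact.

Surrogate models give higher accuracy. Kohler et al. (2018) use a spline approximation of $m$ to discard inputs whose output is clearly below or above $q_\alpha$. They sample from the remaining inputs and take an order statistic at a corrected level. For $(p,C)$-smooth $m$ with $p>d/2$, and under conditions on the tails of $X$ and the density of $m(X)$, they obtain the rate $\log^{1.5}(n)/n$ from $n$ evaluations. So $n$ evaluations are almost as accurate as $n^2$ plain runs. The distribution-free property is lost, however, because the surrogate may discard the wrong inputs when $m$ is not as smooth as assumed.

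Other surrogate quantile estimates are studied by Cannamela et al. (2008), Kohler et al. (2014), Enss et al. (2016) and Kohler and Tent (2020). Bernard et al. (2021) and Gu and Rey (2024) give optimal deterministic bounds on failure probabilities and quantiles of Lipschitz functions. Given valid error bounds for a surrogate, screening recovers order statistics or top-$k$ sets of a given sample (Crispin and Kinsley 2023; Oettershagen 2026). Without such bounds, one can still construct confidence intervals (Angelopoulos et al. 2023) or audit the surrogate (Ma and Zhao 2026). Axelrod et al. (2020) ask when a small sample can imitate an entire larger one.

In this paper we ask whether few evaluations can reproduce the *law* of $Y_{k:N}$ without any assumption on $m$. A *procedure* chooses evaluation points sequentially, possibly at random, stops after an almost surely finite number $\tau$ of evaluations and returns a number $\hat Y$. Computations that involve only $f$ and values already observed are free. We call a procedure **$\varepsilon$-faithful** if
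$$\sup_{S\text{ Borel}}\big|\mathbf P_m\{\hat Y\in S\}-\mathbf P_m\{Y_{k:N}\in S\}\big|\le\varepsilon\qquad\text{for every measurable }m .$$
Such a procedure inherits every probability statement about $Y_{k:N}$ up to $\varepsilon$. Only its cost $\mathbf E_m\tau$ may depend on the regularity of $m$. We know of no earlier study of this cost.

If $G$ is continuous, we show that $\varepsilon=0$ forces $\tau\ge N$. In contrast, under the assumptions of Kohler et al. (2018), and for $\varepsilon\to0$ with $\log(1/\varepsilon)=o(N)$, the optimal cost is
$$(1+o(1))\sqrt{\frac{N\log(1/\varepsilon)}{2\alpha(1-\alpha)}} .$$
The lower bound holds at each individual $m$. For bounded inputs, under a margin condition and for any $p>0$, the worst-case cost over $f$ and $m$ has order
$$\min\Big\{N,\sqrt{N\log(1/\varepsilon)}\Big\}+N^{d/(d+2p)} .$$
This gives a new meaning to the rate $1/n$ and to the threshold $d/2$ of Kohler et al. (2018). For fixed $\varepsilon$, $n$ evaluations can faithfully replace at most of order $n^2$ runs, and in the worst case they do so exactly when $p\ge d/2$.

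We use Bernoulli factories (Keane and O'Brien 1994), in particular the linear factory of Huber (2016) and the subtraction device of Nacu and Peres (2005). Lemma 2 is inspired by the simulation of many noisy copies of an unknown bit from few less noisy ones (Braverman and Mao 2015; Ben-David and Blais 2020). Here the unknown is a real number, which calls for a different argument. Our second estimate follows the pattern of maximal coupling (Lindvall 1992), and Theorem 4 uses the random sign method of Bakhvalov (1959).

We write $z_+=\max\{z,0\}$. For $p=j+s$ with $j\in\mathbb N_0$ and $0<s\le1$, a function is $(p,C)$-smooth if its partial derivatives of order $j$ exist and are Hölder continuous with exponent $s$ and constant $C$. A *$u$-bit* is a Bernoulli variable with mean $u$. Positive constants $c,c_1,c_2,\dots$ and $N_0$ depend only on $\alpha$ unless stated otherwise, and $c$ may change from one occurrence to the next.

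Section 2 defines the estimates, Sect. 3 states the results, Sect. 4 gives applications and Sect. 5 contains the proofs.

## 2 Definition of the estimates

Let $0<\varepsilon\le1/4$ and set
$$L=\log\frac{28}{\varepsilon},\qquad D=\sqrt{\frac LN},\qquad\sigma^2=\frac{\alpha(1-\alpha)}N,\qquad\alpha_N=\frac{k-1}{N-1}.$$
Let $\phi(u)=N\binom{N-1}{k-1}u^{k-1}(1-u)^{N-k}$ be the density of $U_{k:N}$ and $\Phi$ its distribution function. By Hoeffding's inequality,
$$\Phi(\alpha-t)\le e^{-2Nt^2},\qquad1-\Phi(\alpha+t)\le e^{-2Nt^2}\qquad(t>0).\tag{1}$$

To handle ties, we call a pair $\omega=(x,s)\in\mathbb R^d\times[0,1]$ a *point*, with *value* $m(x)$. Points are ordered by value, and by the label $s$ when values agree. An *$X$-draw* is a point consisting of a fresh copy of $X$ and an independent uniform label. It costs one evaluation, and we denote its law by $\mathbf Q$. The *rank* of $\omega$ is
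$$u(\omega)=\mathbf P\{m(X)<m(x)\}+s\,\mathbf P\{m(X)=m(x)\}.$$
Ranks are unknown, but almost surely they are ordered in the same way as the drawn points. The rank $U$ of an $X$-draw is uniform on $[0,1]$ and its value is $q_U$ almost surely. Hence the value of a point with $\mathbf Q$-density $\phi(u(\omega))$ is distributed as $Y_{k:N}$.

A surrogate enters only through a measurable partition $\mathbb R^d=A\cup W\cup B$. We guess that $m<q_\alpha$ on $A$ and $m>q_\alpha$ on $B$, and make no guess on $W$. Put $\gamma=\mathbf P\{X\in A\}$ and $b=\mathbf P\{X\in W\}$. A *$Z$-draw* is defined like an $X$-draw, with the importance sampling density $I_W f/b$ in place of $f$. (If $b=0$, use $f$.) Let $w$ be the distribution function of its rank, which is continuous, and set
$$a_1(u)=\mathbf P\{X\in A,U>u\},\qquad a_2(u)=\mathbf P\{X\in B,U\le u\},\qquad a=a_1+a_2 .$$
Then
$$u=\gamma+b\,w(u)-a_1(u)+a_2(u).\tag{2}$$
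For $a(u)=0$, this is the level correction in Lemma 2 of Kohler et al. (2018). Since $w$, $-a_1$ and $a_2$ are nondecreasing, (2) shows that $a$ is $1$-Lipschitz. If $G$ is continuous at $q_\alpha$, then $a(\alpha)$ is the probability of a wrong guess:
$$a(\alpha)=\mathbf P\{X\in A,\ m(X)>q_\alpha\}+\mathbf P\{X\in B,\ m(X)\le q_\alpha\}.$$

We need three tools. The first is a rejection rule which spends little effort on unpromising candidates.

**Lemma 1** *For $N\ge N_0$ there is a randomized sequential test which reads $T\le8N$ independent $u$-bits, accepts with probability $c_1\phi(u)/\sqrt N$ for every $u\in[0,1]$, and satisfies $\int_0^1\mathbf E_uT\,du\le c\sqrt N$.*

The second produces many bits from few observations.

**Lemma 2** *Let $0<\delta\le\alpha(1-\alpha)/16$. From independent copies of a variable $\xi\in[-1,1]$ with unknown mean $\theta$, one can generate independent $(\alpha+\delta\theta)$-bits. If $T$ is a bounded randomized stopping time for these bits, the first $T$ bits use at most $c(1+\delta^2\mathbf ET)$ copies of $\xi$ on average.*

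The third supplies a suitable $\xi$.

**Lemma 3** *Let a number $v$ with $\max\{3D,b^2\}\le v\le15$ be given. There is a routine with the following property. Applied to an evaluated point whose rank satisfies $|u-\alpha|\le3D$ and $a(u)\le v$, it returns $\xi\in[-1,1]$ with mean $(u-\alpha)/(6D)$, using at most $cv/D^2$ evaluations on average.*

### The first estimate

Given $n$ $X$-draws and $n$ $Z$-draws, let $\hat a_1,\hat a_2,\hat a,\hat w$ be the empirical versions of the functions above, and let
$$\hat F=\gamma+b\hat w-\hat a_1+\hat a_2 .$$
These are step functions whose successive values can be read off from the order of the draws. The function $\hat F$ is nondecreasing, and
$$|\hat a(u)-\hat a(u')|\le|\hat F(u)-\hat F(u')|.\tag{3}$$

If $N<N_0$ or $96D>\alpha(1-\alpha)$, compute $Y_{k:N}$ from $N$ runs. Otherwise proceed as follows.

1. With $n_1=\lceil12L/D\rceil$ draws of each kind, compute
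$$v=3\Big(\min_u\big\{\hat a(u)+|\hat F(u)-\alpha|\big\}+b^2+3D\Big).$$
2. Recompute $\hat F$ from $n_2=\lceil4Nv\rceil$ new draws of each kind. Let $\omega_\pm$ be the smallest of these draws at whose rank $\hat F\ge\alpha\pm2D$. Return $0$ if one of the two does not exist.
3. Generate $X$-draws $\omega$ until one is accepted, and return its value. Reject $\omega$ at once unless $\omega_-<\omega\le\omega_+$. Otherwise apply the test of Lemma 1 to bits from Lemma 2, with $\delta=6D$ and with $\xi$ from Lemma 3.

Step 3 is abandoned, with output $0$, if it would exceed $2c_2Nv/\varepsilon$ evaluations. The constant $c_2$ is specified in (11).

### The second estimate

This estimate is designed for the sharp constant. Put
$$r=N^{-1/4}+3D,\qquad\eta=(r^2/D)^{1/4},\qquad t=(1+\eta)\sigma\sqrt{2L},\qquad\Gamma=\Phi(\alpha+r)-\Phi(\alpha-r).$$
Assume $N\ge N_0$ and $r\le\alpha(1-\alpha)/16$, and take a partition with $\gamma=\alpha-r$ and $b=2r$. For a point $\omega$ of rank $u$, the rank predicted by the partition is
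$$\tilde u=\alpha-r+2r\,w(u).$$
Let $\xi=1$ if a new $Z$-draw lies below $\omega$, and $\xi=-1$ otherwise. Then $\tilde u=\alpha+r\,\mathbf E\xi$.

1. Generate $Z$-draws until one, $\omega$, is accepted by the test of Lemma 1. The test is fed with $\tilde u$-bits from Lemma 2, with $\delta=r$.
2. Estimate $\tilde u$ by $\hat u=\alpha+r\bar\xi$, where $\bar\xi$ is the mean of $n_3=\lceil4Nr^2/\eta^2\rceil$ new copies of $\xi$.
3. Make $n_4=\lceil(1+\eta)(t+|\hat u-\alpha_N|+\eta D)/(2\sigma^2)\rceil$ $X$-draws. Say that $\omega$ *passes* if all draws in $A$ lie below it and all draws in $B$ lie above it. In that case return its value.
4. Otherwise let $R=\lceil4N^2e^{2L}\rceil$ and try up to $R$ new $X$-draws $\omega'$. Accept $\omega'$ with probability $\bar\Delta_+$, where $\bar\Delta$ is the mean of $R$ independent copies of $\Delta=(I_1-I_2I_3/\Gamma)/2$. Return the value of the first accepted point, or $0$ if there is none.

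The indicators in Step 4 are independent given $\omega'$:

- $I_1=1$ if exactly $k-1$ of $N-1$ new $X$-draws lie below $\omega'$.
- $I_2=1$ if $\omega'$ lies in $W$ and $N-1$ new $\tilde u(\omega')$-bits have sum $k-1$. Each bit is drawn with success probability $\alpha+r\xi$ from its own copy of $\xi$.
- $I_3=1$ if $\omega'$ passes a new run of Steps 2 and 3.

Partitions will be built from the spline quasi-interpolant $m_n$ in Sect. 2 of Kohler et al. (2018). It uses at most $n$ evaluations in $[-l,l]^d$, and is defined for every $m$ once $n$ exceeds a constant. By their inequality (10), if $m$ is $(p,C)$-smooth and the spline degree is at least $p-1$, then
$$\sup_{x\in[-l,l]^d}|m_n(x)-m(x)|\le c'\,l^pn^{-p/d},\tag{4}$$
where $c'$ depends on $p,C,d$ and the degree.

## 3 Main results

We begin with an arbitrary partition.

**Theorem 1** *For every partition, every $N$ and $0<\varepsilon\le1/4$, the first estimate is $\varepsilon$-faithful. For every measurable $m$,*
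$$\mathbf E_m\tau\le c\Big(\min\big\{N,\sqrt{N\log(1/\varepsilon)}\big\}+N\,a(\alpha)+Nb^2\Big).$$

In particular, a useless partition costs only a constant factor more than plain Monte Carlo. For smooth $m$ a good partition can be learned.

**Corollary 1** *Let $f$ be supported in $[-1,1]^d$, let $0<\varepsilon\le1/4$ and fix $p_0>0$. There is an $\varepsilon$-faithful procedure, which does not depend on $p$, $C$ or $M$, with the following property. If $m$ is $(p,C)$-smooth with $p\le p_0$ and*
$$\mathbf P\{|m(X)-q_\alpha|\le s\}\le Ms\qquad(s>0),\tag{5}$$
*then, with $c''$ depending on $\alpha,d,p_0,p,C,M$,*
$$\mathbf E_m\tau\le c''\Big(\min\big\{N,\sqrt{N\log(1/\varepsilon)}\big\}+N^{d/(d+2p)}\Big).$$

*Proof* Use splines of degree $\lceil p_0\rceil$ with $l=1$, and let $n_0$ be the smallest admissible size that is at least $\sqrt N$. For $n=n_0,2n_0,4n_0,\dots$, compute $m_n$, the $\alpha$-quantile $\tilde q$ of $m_n(X)$, and the maximum $\beta_n$ of $|m-m_n|$ over $n$ new $X$-draws. Set
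$$A=\{m_n<\tilde q-2\beta_n\},\qquad B=\{m_n>\tilde q+2\beta_n\}.$$
Stop as soon as $Nb^2\le n$, which happens at the latest when $n\ge N$, and run the first estimate. It is faithful conditionally on the partition, hence also unconditionally.

Let $\bar\beta$ be the right side of (4). Then $\beta_n\le\bar\beta$ and $|\tilde q-q_\alpha|\le\bar\beta$, so $b\le4M\bar\beta$. The search therefore stops at some $n=O(\sqrt N+N^{d/(d+2p)})$. This bounds both its cost and $Nb^2$.

Let $\pi_n$ be the probability, given the data, that $|m(X)-m_n(X)|>\beta_n$. By exchangeability, $\mathbf E\pi_n\le1/n$. Outside this exceptional set we have $m<\tilde q-\beta_n$ on $A$. Moreover, $\mathbf P\{m(X)<\tilde q-\beta_n\}\le\alpha+\pi_n$, and $G(q_\alpha)=\alpha$ by (5). Thus $\mathbf P\{q_\alpha<m(X)<\tilde q-\beta_n\}\le\pi_n$. The same argument applies to $B$, so $a(\alpha)\le3\pi_n$. Summing over all possible sizes gives $N\,\mathbf Ea(\alpha)\le6N/n_0\le6\sqrt N$. Now apply Theorem 1. □

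The first term in these bounds is unavoidable at every single $m$ with continuous $G$, even for a procedure tailored to that $m$.

**Theorem 2** *Let $m$ be such that $G$ is continuous, and consider any $\varepsilon$-faithful procedure.*

*(a) If $\varepsilon=0$, then $\tau\ge N$ almost surely.*

*(b) If $0<\varepsilon\le1/4$ and $N\ge N_0$, then $\mathbf E_m\tau\ge c\min\{N,\sqrt{N\log(1/\varepsilon)}\}$.*

*(c) If $N\to\infty$, $\varepsilon=\varepsilon_N\to0$ and $\log(1/\varepsilon)=o(N)$, then*
$$\mathbf E_m\tau\ge(1-o(1))\,n^*,\qquad n^*=\sqrt{\frac{N\log(1/\varepsilon)}{2\alpha(1-\alpha)}} .$$

Our main result is that $n^*$ is attained. Let $K=[-\log N,\log N]^d$ and let $m_n$ be the spline on $K$ with $n=\lceil\sqrt N\rceil$. Order $K$ by the values of $m_n$, breaking ties by the first coordinate. Let $A$ be the initial segment of probability $\alpha-r$, let $B$ be the final segment of probability $1-\alpha-r$, and let $W$ be the rest of $\mathbb R^d$.

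**Theorem 3** *Let $\varepsilon=\varepsilon_N\to0$ with $\log(1/\varepsilon)=o(N)$, and assume*
$$\mathbf P\{\|X\|\ge\log N\}=o(N^{-1/4}).\tag{6}$$
*For all sufficiently large $N$, the second estimate with this partition is well defined and $\varepsilon$-faithful.*

*Suppose in addition that $m$ is $(p,C)$-smooth with $p>d/2$, that the spline degree is at least $p-1$, and that $m(X)$ has a density $g$ which is continuous and positive at $q_\alpha$. Then, including the evaluations for the spline,*
$$\mathbf E_m\tau=(1+o(1))\,n^* .$$

Finally, the second term in Corollary 1 is also necessary.

**Theorem 4** *Let $p,C>0$ and $M\ge M_0(p,C,d)$. For every sufficiently large $N$ there is a density $f$ on $[-1,1]^d$ with the following property. For $0<\varepsilon\le1/4$ and every $\varepsilon$-faithful procedure, some $(p,C)$-smooth $m$ satisfying (5) has*
$$\mathbf E_m\tau\ge c'''\Big(\min\big\{N,\sqrt{N\log(1/\varepsilon)}\big\}+N^{d/(d+2p)}\Big),$$
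*where $c'''>0$ depends on $\alpha,p,C,d$.*

*Remark 1* The assumptions on $X$ and $m$ in Theorem 3 follow from those of Corollary 1 in Kohler et al. (2018). The proof shows that Step 3, which only checks the partition, accounts for the whole leading term. If the assumptions were known to hold, Step 1 alone would suffice, at cost $o(n^*)$. So $n^*$ is the price of being correct when they fail.

*Remark 2* When the partition is wrong, the second estimate may enter Step 4, whose cost we bound only by $cN^5\varepsilon^{-4}$. The first estimate does not have this drawback. The density in Theorem 4 depends on $N$, and for a particular $f$ the term $N^{d/(d+2p)}$ need not be optimal.

## 4 Application to tolerance limits and quantile estimation

For every $\varepsilon$-faithful procedure, every $\alpha'\in(0,1)$ and every measurable $m$,
$$\mathbf P_m\{\hat Y\ge q_{\alpha'}\}\ge1-\Phi(\alpha')-\varepsilon .\tag{7}$$
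Up to $\varepsilon$, this is the finite-sample tolerance limit of Wilks for $N$ runs.

Under the assumptions of Theorem 3, the central limit theorem for $Y_{k:N}$ (Arnold et al. 1992, Theorem 8.5.1) carries over to $\hat Y$. Take $\varepsilon=1/N$ and write $n=\mathbf E_m\tau$. Then $\sigma\sim\sqrt{\log n}/n$, so
$$\frac{n}{\sqrt{\log n}}\,g(q_\alpha)\,(\hat Y-q_\alpha)\to\mathcal N(0,1)\qquad\text{in distribution}.$$
Thus the guarantee (7) is obtained without losing the rate of Theorem 1 in Kohler et al. (2018), with $n$ now an expected number of evaluations. This applies to their examples $\sin x$, $2x_1+x_2+2$, $x_1^2+x_2^2$ and $\exp(-\|x\|^2)$ with standard normal inputs.

We have not run simulations. The constants in Lemmas 1–3 are large, and we make no claim about savings at moderate $N$.

## 5 Proofs

Expected costs of nested routines multiply by Wald's identity, because the decision to make another call never depends on that call. We use this without further comment. Write
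$$\phi(u)=\phi(\alpha_N)e^{-\ell(u)},\qquad\ell'(u)=\frac{(N-1)(u-\alpha_N)}{u(1-u)}.$$
The function $\ell$ is convex, and $|\alpha_N-\alpha|\le1/(N-1)$. Stirling's formula and $u(1-u)\le1/4$ give
$$\phi(\alpha_N)\le c\sqrt N,\qquad\ell(u)\ge2(N-1)(u-\alpha_N)^2.\tag{8}$$

*Proof of Lemma 1.* Choose $n=4^J$ with $2N\le n<8N$, and let $S_j$ be the sum of the first $j$ bits. Put
$$H(s)=\mathbf P\{S_{N-1}=k-1\mid S_n=s\},\qquad z(s)=|s-n\alpha|/\sqrt n .$$
The function $H$ does not depend on $u$, and $\mathbf E_uH(S_n)=\phi(u)/N$. Evaluating it with $u=s/n$ gives
$$H(s)=\frac{\phi(u)}N\cdot\frac{\mathbf P_u\{S_n-S_{N-1}=s-k+1\}}{\mathbf P_u\{S_n=s\}} .$$
The last denominator is at least $c/\sqrt n$. The last numerator is at most $c/\sqrt n$ if $u\in[\alpha/2,(1+\alpha)/2]$, and for other $u$ we have $\sqrt n\le cz(s)$. So the last fraction is at most $c(1+z(s))$, and (8) yields
$$H(s)\le c_3N^{-1/2}(1+z(s))^{-2}.\tag{9}$$

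Draw $\Lambda$ with $\mathbf P\{\Lambda\ge x\}=x^{-2}$ for $x\ge1$. At the times $j_i=4^{J-i}$, for $i=J,\dots,1$, reject if
$$|S_{j_i}/j_i-\alpha|>\Lambda3^i/\sqrt n .$$
Let $\varrho(s)$ be the probability of surviving all checks given $S_n=s$. It is known and does not depend on $u$.

Given $S_n=s$, the variable $S_{j_i}/j_i$ has mean $s/n$ and variance at most $4^i/(4n)$. By Chebyshev's inequality, $|S_{j_i}/j_i-s/n|\le3^i/\sqrt n$ holds for all $i$ with probability at least $1-\frac14\sum_{i\ge1}(4/9)^i=\frac45$. If also $\Lambda\ge1+z(s)$, all checks are survived. Hence $\varrho(s)\ge\frac45(1+z(s))^{-2}$.

After survival, read up to bit $n$ and accept with probability $4\sqrt NH(S_n)/(5c_3\varrho(S_n))$, which is at most $1$ by (9). The overall acceptance probability is $c_1\phi(u)/\sqrt N$ with $c_1=4/(5c_3)$.

If $u$ is uniform on $[0,1]$, then $S_j$ is uniform on $\{0,\dots,j\}$. Since $\mathbf E\Lambda=2$, check $i$ is then survived with probability at most $4\cdot3^i/\sqrt n+1/j_i$. Surviving it leads to at most $4j_i$ further bits before the next decision. Therefore
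$$\int_0^1\mathbf E_uT\,du\le1+\sum_{i=1}^J\big(16\sqrt n\,(3/4)^i+4\big)\le c\sqrt N .\qquad\square$$

*Proof of Lemma 2.* We generate the bits in blocks. Put $h=\delta/(\alpha(1-\alpha))\le1/16$. For bits $I_1,I_2,\dots$ let $z_i=h(I_i-\alpha)$, so that $|z_i|\le h$. A block ends at the first index $\nu$ such that
$$|z_1+\dots+z_\nu|\ge1/16\qquad\text{or}\qquad\nu=\nu_0:=\lceil1/(512h^2)\rceil .$$
The likelihood ratio of a block of $(\alpha+\delta\theta)$-bits with respect to a block of $\alpha$-bits is the polynomial
$$P(\theta)=\prod_{i\le\nu}(1+\theta z_i)=1+\sum_{j\ge1}p_j\theta^j .$$
For complex $\zeta$ with $|\zeta|=4$ we have $|1+\zeta z_i|^2\le\exp(2z_i\operatorname{Re}\zeta+16z_i^2)$. Hence
$$|P(\zeta)|\le\exp\Big(4\Big|\sum_{i\le\nu}z_i\Big|+8\nu_0h^2\Big)\le\exp\Big(\frac12+\frac3{64}\Big)<2 .$$
Cauchy's estimate gives $|p_j|\le2\cdot4^{-j}\le2^{-j}$ for $j\ge1$.

Propose a block of $\alpha$-bits, draw $J$ with $\mathbf P\{J=j\}=2^{-j}$ for $j\ge1$, and accept the block with probability
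$$\tfrac12\big(1+2^Jp_J\,\xi_1\cdots\xi_J\big)\in[0,1].$$
Given the block, this has mean $P(\theta)/2$. So a proposal is accepted with probability $1/2$, and an accepted block has exactly the desired law. Each accepted block uses four copies of $\xi$ on average. Since $\nu$ is a stopping time, concatenating independent blocks gives independent $(\alpha+\delta\theta)$-bits.

For such bits, $|\mathbf Ez_i|\le h^2$ and $\operatorname{Var}z_i\le h^2$. As $(\nu_0-1)h^2\le1/512$, Kolmogorov's inequality gives
$$\mathbf P\{\nu<\nu_0\}\le\frac{1/512}{(1/16-1/512)^2}<\frac23 .$$
Thus $\mathbf E\nu\ge\nu_0/3$. The blocks needed for the first $T$ bits have total length at most $T+\nu_0$. By Wald's identity, their expected number is at most $3+3\,\mathbf ET/\nu_0\le c(1+\delta^2\mathbf ET)$. □

*Proof of Lemma 3.* We use Theorem 1 of Huber (2016): for known $\kappa>1$ and $\epsilon_0>0$, there is an algorithm which turns independent $\pi$-bits into a $\kappa\pi$-bit whenever $\kappa\pi\le1-\epsilon_0$, using at most $9.5\kappa/\epsilon_0$ bits on average.

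Call a variable with values in $[-\rho,\rho]$ and mean $\theta$ a *$\rho$-estimate* of $\theta$. We first show:

$(*)$ If $|\theta|\le s$, then $\rho$-estimates of $\theta$ can be turned into a $2s$-estimate, using at most $c(1+\rho^2/s^2)$ of them on average.

We may assume $h=s/\rho<1/2$. One $\rho$-estimate yields a $\pi$-bit with $\pi=(1+\theta/\rho)/2$. Multiply by $2/(1+2h)$ and take the complement. This gives a bit with mean $(2h-\theta/\rho)/(1+2h)\ge h/2$, at cost at most $38/h$. Multiply that bit by $(1+2h)/(4h)$. This gives a bit $I$ with mean $1/2-\theta/(4s)\le3/4$, and multiplies the cost by at most $19/h$. Then $2s(1-2I)$ is a $2s$-estimate of $\theta$, which proves $(*)$.

One $X$-draw yields an $a_i(u)$-bit for $i=1,2$. If $2v\ge1$, this is already a $2v$-estimate of $a_i(u)$. Otherwise Huber's algorithm with $\kappa=1/(2v)$ gives one after rescaling, at cost at most $c/v$.

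By (2), the number $\theta_W=\gamma+bw(u)-\alpha$ satisfies $|\theta_W|\le3D+v\le2v$. One $Z$-draw yields a $w(u)$-bit $I$, and $\gamma+bI-\alpha$ is a $(b+2v)$-estimate of $\theta_W$. By $(*)$ we obtain a $4v$-estimate at cost $c(1+b^2/v^2)\le c/v$.

Combining the three estimates according to (2) gives an $8v$-estimate of $u-\alpha$ at cost $c/v$. Apply $(*)$ with $s=3D$ and divide by $6D$. The total cost is at most $c(v/D)^2/v=cv/D^2$. If the assumptions on the point fail, we truncate all probabilities to $[0,1]$, so that every instruction remains defined. □

*Proof of Theorem 1.* If $Y_{k:N}$ is computed directly, then $N\le c\sqrt{NL}$ and the claim holds. Otherwise $ND=\sqrt{NL}\le N$. Since $L\le c\log(1/\varepsilon)$, it suffices to prove faithfulness and
$$\mathbf E_m\tau\le cNv_0,\qquad\text{where }v_0=a(\alpha)+b^2+3D .$$

Let $|u-\alpha|\le3D$. Then $a(u)+b^2\le v_0$. So $\hat F(u)-u$ is an average of $n$ independent centred variables which are bounded by $3$ and have variance at most $v_0$. Bernstein's inequality gives
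$$\mathbf P\{|\hat F(u)-u|\ge s\}\le2\exp\big(-ns^2/(4v_0)\big)\qquad(0<s\le v_0).\tag{10}$$
The same bound holds for $\hat a(u)-a(u)$.

*Step 1.* Always $\max\{3D,b^2\}\le v\le15$. By (3), the minimum in the definition of $v$ differs from $\hat a(\alpha)$ by at most $|\hat F(\alpha)-\alpha|$. Applying (10) to $\hat F(\alpha)$ and $\hat a(\alpha)$ with $s=v_0/3$ shows that $\mathbf P\{v<v_0\}\le4e^{-L}$. Since $1/n_1\le v_0$, we also have $\mathbf Ev\le3(v_0+\sqrt{v_0/n_1})\le6v_0$.

*Step 2.* Condition on Step 1 and suppose $v\ge v_0$. Apply (10) with $s=D$ at the four ranks $\alpha\pm D$ and $\alpha\pm3D$. With probability at least $1-8e^{-L}$, the points $\omega_\pm$ exist and their ranks satisfy
$$\alpha-3D<u_-\le\alpha-D,\qquad\alpha+D<u_+\le\alpha+3D .$$
Let $\mathcal E$ be the event that this holds and $v\ge v_0$.

*Step 3.* Condition on an outcome in $\mathcal E$, and ignore the cap for the moment. Lemma 3 applies to every tested candidate, so the test receives independent $u$-bits, where $u$ is the candidate's rank. The accepted rank therefore has the law of $U_{k:N}$ conditioned on $(u_-,u_+]$. By (1), this is within $2e^{-2L}$ of the law of $U_{k:N}$ in total variation.

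Each candidate is accepted with probability at least $c_1/(2\sqrt N)$. By Lemmas 1–3 and $v\ge D\ge N^{-1/2}$, its expected cost is at most
$$1+\frac{cv}{D^2}\int_{u_-}^{u_+}\big(1+D^2\,\mathbf E_uT\big)\,du\le1+cv\big(D^{-1}+\sqrt N\big)\le cv\sqrt N .$$
Hence, for a constant $c_2$,
$$\text{the conditional expected cost of the uncapped Step 3 is at most }c_2Nv .\tag{11}$$
By Markov's inequality, the cap is exceeded with conditional probability at most $\varepsilon/2$. The total variation error is thus at most $12e^{-L}+2e^{-2L}+\varepsilon/2\le\varepsilon$.

Steps 1 and 2 cost $2n_1+2\,\mathbf En_2\le cNv_0$. On $\mathcal E$, Step 3 contributes at most $c_2N\,\mathbf Ev$. Outside $\mathcal E$ the cap applies, and
$$\mathbf E\{vI_{\mathcal E^c}\}\le4e^{-L}v_0+8e^{-L}\,\mathbf Ev\le2\varepsilon v_0 .$$
So this contribution is at most $4c_2Nv_0$. □

The lower bounds rest on the following lemma. Let $\tau^-(y)$ and $\tau^+(y)$ be the numbers of distinct observed values that are $\le y$ and $>y$, respectively.

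**Lemma 4** *Let $G$ be continuous, $0<\pi<1$, and let the procedure be $\varepsilon$-faithful, $\varepsilon\ge0$. Then*
$$\mathbf E_m\big\{I_{\{\hat Y\le y\}}(1-\pi)^{\tau^-(y_0)}\big\}\le\Phi\big(G(y)-\pi G(y_0)\big)+\varepsilon\qquad(y_0\le y),$$
$$\mathbf E_m\big\{I_{\{\hat Y>y\}}(1-\pi)^{\tau^+(y_0)}\big\}\le1-\Phi\big(G(y)+\pi(1-G(y_0))\big)+\varepsilon\qquad(y_0\ge y).$$

*Proof* Split $(-\infty,y_0]$ into $J$ intervals of equal probability under $G$, and mark each independently with probability $\pi$. Let $m'(x)=y+1$ if $m(x)$ lies in a marked interval, and $m'(x)=m(x)$ otherwise. Let $G'$ be the distribution function of $m'(X)$.

Run the procedure on $m$ and on $m'$ with the same random seed. The runs coincide if no value observed in the first run is marked. Given the seed, this has probability at least $(1-\pi)^{\tau^-(y_0)}$. By faithfulness at $m'$, the left side of the first inequality is at most $\mathbf E\Phi(G'(y))+\varepsilon$. As $J\to\infty$, $G'(y)\to G(y)-\pi G(y_0)$ in probability, which proves the first inequality. For the second, mark subintervals of $(y_0,\infty)$ and replace marked values by $y-1$. □

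*Proof of Theorem 2.* (a) Take $y_0=y$. The first bound of Lemma 4 is at most $\Phi(1-\pi)\le\binom Nk(1-\pi)^k$. Letting $\pi\uparrow1$ shows that $\tau^-(y)\ge k$ almost surely on $\{\hat Y\le y\}$. In the same way, $\tau^+(y)\ge N-k+1$ almost surely on $\{\hat Y>y\}$. Let rational $y$ approach $\hat Y$ from both sides. Then at least $k$ distinct observed values are $\le\hat Y$, and at least $N-k+1$ are $\ge\hat Y$. At most one is counted twice, so $\tau\ge N$.

For (b) and (c), take $y_0=q_\alpha$, $y=q_{\alpha+s}$ and $\pi=(s+s')/\alpha$, with $s,s'>0$ chosen below. Put $P_0=\Phi(\alpha+s)-\varepsilon$, so that $P_0\le\mathbf P_m\{\hat Y\le y\}$. By Jensen's inequality conditionally on $\{\hat Y\le y\}$, the first expectation in Lemma 4 is at least $P_0(1-\pi)^{\mathbf E_m\tau^-(q_\alpha)/P_0}$. Therefore
$$\mathbf E_m\tau^-(q_\alpha)\ge\frac{P_0}{-\log(1-\pi)}\,\log\frac{P_0}{\varepsilon+\Phi(\alpha-s')} .\tag{12}$$

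(b) Let $L_0=\min\{\log(1/\varepsilon),N\alpha^2(1-\alpha)^2/16\}$, which is at least $\log4$ for $N\ge N_0$. Take $s=s'=\sqrt{L_0/N}$, so that $\pi\le1/2$. By (1), $P_0\ge11/16$ and $\varepsilon+\Phi(\alpha-s')\le\frac54e^{-L_0}$. The last logarithm in (12) is then at least $L_0/2$, while $-\log(1-\pi)\le4s/\alpha$. Hence $\mathbf E_m\tau\ge\frac\alpha{12}\sqrt{NL_0}$.

(c) Take $s=\sigma L^{1/4}$ and $s'=\sigma\sqrt{2L}$. Then $P_0\to1$, $s=o(s')$ and $s'\to0$. Chernoff's bound for the binomial distribution gives
$$\Phi(\alpha-s')\le\exp\big(-(1+o(1))s'^2/(2\sigma^2)\big)=e^{-(1+o(1))L}.$$
So (12) yields $\mathbf E_m\tau^-(q_\alpha)\ge(1-o(1))\alpha L/s'=(1-o(1))\,\alpha n^*$. The second inequality of Lemma 4, with $y=q_{\alpha-s}$ and $\pi=(s+s')/(1-\alpha)$, gives $\mathbf E_m\tau^+(q_\alpha)\ge(1-o(1))(1-\alpha)n^*$ in the same way. Add the two bounds. □

*Proof of Theorem 3.* We have $L\to\infty$, $D\to0$ and
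$$\max\{L^{-1/2},9D\}\le\eta^4\le2L^{-1/2}+18D .$$
Hence $r\to0$, $\eta\to0$, $D=o(\eta)$ and $\eta L\ge L^{7/8}$. By (6), $\mathbf P\{X\notin K\}=o(r)$, so the partition exists for large $N$. By (1), $1-\Gamma\le2e^{-2L}\le1/2$. In the first three parts of the proof, $m$ is an arbitrary measurable function, and the meaning of "large $N$" does not depend on $m$.

*The law of a point that passes.* For a $Z$-draw, $\tilde u$ is uniform on $[\alpha-r,\alpha+r]$. Thus, for measurable $h\ge0$,
$$\int_Wh(\tilde u)\,d\mathbf Q=\int_{\alpha-r}^{\alpha+r}h(z)\,dz .\tag{13}$$
By Lemmas 1 and 2, the point chosen in Step 1 has $\mathbf Q$-density $I_W\phi(\tilde u)/\Gamma$. The point returned in Step 3 therefore has the subprobability density
$$\psi(\omega)=\Gamma^{-1}I_W\,\phi(\tilde u)\,\mathbf E\big\{(1-a(u))^{n_4}\,\big|\,\omega\big\}.$$

*This density hardly exceeds the target.* We claim that for large $N$
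$$\varepsilon_1:=\int\big(\psi(\omega)-\phi(u(\omega))\big)_+\,d\mathbf Q\le e^{-L}.\tag{14}$$
On $\mathcal I=[\alpha_N-t,\alpha_N+t]$ we have $\ell'(z)=(1+O(D))(z-\alpha_N)/\sigma^2$. Since $D=o(\eta)$, for large $N$
$$|\ell'(z)|\le(1+\eta)\frac{|z-\alpha_N|}{\sigma^2}\quad(z\in\mathcal I),\qquad\ell(\alpha_N\pm t)\ge(1+\eta)L .\tag{15}$$
Put $\phi_0=\phi(\alpha_N)e^{-(1+\eta)L}$. By convexity, $\ell(\alpha_N\pm z)\ge(z/t)(1+\eta)L$ for $z\ge t$, and so $\int_{\mathcal I^c}\phi\le2t\phi_0$.

Consider a point in $W$ with $\tilde u\in\mathcal I$, and let $u^*$ be the element of $\mathcal I$ nearest to its true rank $u$. By (2),
$$a(u)\ge|u-\tilde u|\ge|u^*-\tilde u| .$$
The average of the convex function $|z-\alpha_N|$ between $\tilde u$ and $u^*$ is at most the mean of its two endpoint values. So (15) gives
$$\ell(u^*)-\ell(\tilde u)\le\lambda|u^*-\tilde u|,\qquad\lambda=(1+\eta)\frac{t+|\tilde u-\alpha_N|}{2\sigma^2}.$$
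By Hoeffding's inequality, $|\hat u-\tilde u|\le\eta D$ with probability at least $1-2e^{-2L}$, and in that case $n_4\ge\lambda$. Consequently
$$\Gamma\psi(\omega)\le2e^{-2L}\phi(\tilde u)+\phi(\tilde u)e^{-\lambda|u^*-\tilde u|}\le2e^{-2L}\phi(\tilde u)+\phi(u^*).$$
Here $\phi(u^*)\le\phi(u)+\phi_0$, because $u^*$ is either $u$ or an endpoint of $\mathcal I$. For $\tilde u\notin\mathcal I$ we simply use $\Gamma\psi\le\phi(\tilde u)$. Integrating by means of (13), and using $\int\psi\,d\mathbf Q\le1$ and (8), we obtain
$$\varepsilon_1\le(1-\Gamma)+2e^{-2L}+4t\phi_0\le4e^{-2L}+c\sqrt L\,e^{-(1+\eta)L}.$$
Since $\eta L\ge L^{7/8}$, this proves (14).

*Step 4 supplies the missing mass.* Step 4 is entered with probability $\pi_0=1-\int\psi\,d\mathbf Q$. Let $\rho=(\phi(u)-\psi)_+$, so that $\int\rho\,d\mathbf Q=\pi_0+\varepsilon_1$. We have $|\Delta|\le1$ and $\mathbf E\{\Delta\mid\omega'\}=(\phi(u(\omega'))-\psi(\omega'))/(2N)$. A candidate is thus accepted with probability $\rho'(\omega')/(2N)$, where Jensen's inequality and $\operatorname{Var}\bar\Delta\le1/R$ give
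$$\rho\le\rho'\le\rho+2N/\sqrt R\le\rho+e^{-L}.$$
Without the limit of $R$ candidates, the returned point would have density $\psi+\pi_0\rho'/\int\rho'\,d\mathbf Q$, where the second term is read as $0$ if $\pi_0=0$. Its $L_1(\mathbf Q)$-distance from $\phi(u)$ is at most
$$\|\psi+\rho-\phi(u)\|_1+\|\rho'-\rho\|_1+\Big(\int\rho'\,d\mathbf Q-\pi_0\Big)\le2\varepsilon_1+2e^{-L}.$$
The limit matters with probability at most $\pi_0\exp(-R\pi_0/(2N))\le2N/R\le e^{-L}$. The total variation error is therefore at most $3e^{-L}\le\varepsilon$, and the estimate is faithful.

*The cost.* Note that $n^*$ has the order of $ND$. The spline costs $\lceil\sqrt N\rceil=o(ND)$.

Step 1 uses $2r\sqrt N/(c_1\Gamma)$ candidates on average. By Lemmas 1 and 2, each costs at most $c(1+r\sqrt N)$ on average. The total is at most $cNr^2=c\eta^4ND=o(ND)$. Step 2 costs $n_3\le4\eta^2ND+1=o(ND)$.

By (8), the point chosen in Step 1 has $\mathbf E|\tilde u-\alpha_N|\le c/\sqrt N$. Also $\mathbf E|\hat u-\tilde u|\le r/\sqrt{n_3}\le1/\sqrt N$. Both bounds are $o(t)$, and so is $\eta D$. Hence
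$$\mathbf En_4=(1+o(1))\frac t{2\sigma^2}=(1+o(1))\,n^* .$$

It remains to treat Step 4, and only here do we use the assumptions on $m$. By (4) and $p>d/2$,
$$\beta:=\sup_K|m_n-m|=O\big((\log N)^pN^{-p/(2d)}\big)=o(r).$$
Let $y=q_{\alpha-r/2}$, which tends to $q_\alpha$. Suppose that $m(x)\ge y$ for some $x\in A$. Then $m\ge y-2\beta$ on $K\setminus A$, so
$$G(y-2\beta)\le\alpha-r+\mathbf P\{X\notin K\}=\alpha-r+o(r).$$
But $g$ is bounded near $q_\alpha$, so $G(y-2\beta)=\alpha-r/2-O(\beta)$. For large $N$ this is a contradiction. Thus $m<q_{\alpha-r/2}$ on $A$, and symmetrically $m>q_{\alpha+r/2}$ on $B$.

It follows that $a(u)=0$ and $\tilde u=u$ whenever $|u-\alpha|\le r/2$. Since $\tilde u$ is nondecreasing in $u$, a point with $|\tilde u-\alpha|<r/2$ has $a(u)=0$ and passes almost surely. By (1),
$$\pi_0\le4e^{-Nr^2/2}\le4\exp\big(-\sqrt N/2-9L/2\big).$$
Step 4 uses at most $cNR^2\le cN^5e^{4L}$ evaluations, so its expected cost tends to zero. □

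*Proof of Theorem 4.* Choose infinitely differentiable, compactly supported functions $\chi$ on $\mathbb R$ and $\zeta$ on $(-1/2,1/2)^d$ such that

- $\chi(z)=0$ for $|z|\le1/2$ and $\chi(z)=z$ for $3/4\le|z|\le1$;
- $\zeta(x)=4x^{(1)}$ on $[0,1/4]^d$.

Split $[-1/2,1/2]^d$ into $J^d$ equal cubes with centres $x_i$. For $s\in\{-1,1\}^{J^d}$ put
$$m_s(x)=\kappa\chi(x^{(1)})+\beta\sum_is_i\,\zeta\big(J(x-x_i)\big),\qquad\beta=\kappa J^{-p}.$$
The summands have disjoint supports, so all $m_s$ are $(p,C)$-smooth if $\kappa=\kappa(p,C,d)>0$ is small. Take $J=\lfloor(\kappa^2N)^{1/(d+2p)}\rfloor$.

Let $f$ spread mass $\beta$ uniformly over the cubes $x_i+[0,1/(4J)]^d$. Let it spread the masses $\alpha-\beta/2$ and $1-\alpha-\beta/2$ uniformly over the parts of $[-1,1]^d$ where $x^{(1)}\le-3/4$ and $x^{(1)}\ge3/4$, respectively. Then $m_s(X)$ has a density bounded by $1+4/\kappa$, so (5) holds with $M_0=2+8/\kappa$. With $\bar s$ the mean of the signs,
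$$\mathbf P\{m_s(X)\le0\}=\alpha-\beta\bar s/2 .$$

Let the signs be independent with common mean $+h$ or $-h$, where $h=10J^{-d/2}$. By Chebyshev's inequality, $\bar s$ is within $h/2$ of this mean with probability at least $0.96$. In that case $\beta|\bar s|/2\ge2.5/\sqrt N$. By (1), the sign of $Y_{k:N}$ identifies the common mean with probability at least $0.95$. By faithfulness, the sign of $\hat Y$ does so with probability at least $0.7$.

Let $n=\lfloor J^d/10^4\rfloor$ and suppose $\mathbf E_{m_s}\tau\le n/20$ for all $s$. Stopping after $n$ evaluations gives a test which is correct with probability at least $0.65$ under both hypotheses. Each evaluation depends on at most one sign. So the two laws of $n$ independent signs must have total variation distance at least $0.3$. But for $h\le1/2$ their Kullback–Leibler divergence is at most $3nh^2\le0.03$, which contradicts Pinsker's inequality.

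Hence $\mathbf E_{m_s}\tau>n/20$ for some $s$, and $n$ has order $N^{d/(d+2p)}$. Theorem 2(b) applies to the same $m_s$ and gives the other term. □

## 6 Conclusion

A surrogate can reduce the cost of a Monte Carlo quantile while keeping its distribution-free guarantees, provided an error $\varepsilon$ in total variation is allowed. Under the assumptions of Theorem 3, the optimal expected cost is asymptotically $\sqrt{N\log(1/\varepsilon)/(2\alpha(1-\alpha))}$, and our optimal procedure spends almost all of it on checking the surrogate. For $\varepsilon=0$ and continuous $G$, no evaluation can be saved. We have kept $\alpha$ fixed and treated integrals with respect to $f$ as exact. Extreme quantiles and the effect of numerical integration remain open.
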